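# On Polynomial Certificates of Almost Global Stability, with a Converse for Axiom A Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov density proves that almost all solutions converge to an invariant set, but a density that a computer can search for need not exist. The damped Duffing oscillator has no rational one, and a set that is not locally stable may have no continuous one. We introduce a certificate in which the divergence is taken along subspaces selected by a matrix inequality. For $C^2$ flows and local diffeomorphisms whose non-convergent solutions end in a compact set, it implies almost global stability, without assuming local attraction. Our main result is a converse. If the set is asymptotically stable, and the system is invertible and satisfies Axiom A and strong transversality on a compact absorbing set, then almost global stability implies that a *polynomial* certificate exists. For polynomial data in this class, almost global stability is therefore equivalent to the feasibility of two successive semidefinite programs at some finite degree. We give no bound on that degree.

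## I. Introduction

An invariant set is *almost globally stable* if it attracts all solutions except those starting in a set of Lebesgue measure zero. The notion goes back to Milnor [1]. It is the natural goal when saddles, unstable cycles or transient chaos rule out global stability. Rantzer [2] showed that it follows from a linear inequality for a density. Vaidya and Mehta [3] treated discrete time, and Karabacak, Wisniewski and Leth [4] removed their assumptions of compactness and local attraction. Since the inequality is linear, densities can be sought by semidefinite programming [5], [6].

Whether such a search must succeed is another question. Exponential stability on a bounded region can be proved by a polynomial Lyapunov function [7]. For almost global stability, the converse theorems [8], [9], [10] construct densities from the solutions, and the semigroup characterization in [11] is not algebraic either.

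There is an obstruction, observed by Angeli [12]: a density must vanish on the stable manifold of every saddle with negative divergence. Section V shows that this mechanism can exclude rational, analytic and even continuous densities. The usual substitute is a Lyapunov function together with an eigenvalue test at the equilibria [13], which does not reach chaotic saddles. For Axiom A systems, Bowen and Ruelle [14], [15] proved that almost every solution tends to an attractor. To our knowledge, no convex algebraic test of almost global stability was known to be complete even for this class.

This paper gives such a test. Several of its ingredients are classical.

- The matrix inequality is the quadratic-form description of hyperbolicity due to Lewowicz [16], related to Mañé's work [17] and used in control in [18].
- The distortion estimates are those behind Gibbs $u$-states [19].
- The duality between auxiliary functions and invariant measures is used as in [20]. In [21], unstable solutions are excluded from such inequalities by adding noise. Here the system remains deterministic.
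- The converse uses a boundary point argument in the manner of Hopf and Bony [22].

Consider
$$x^+=F(x)\tag{1}$$
on an open, forward invariant state space in $\mathbb R^n$, where $x^+$ is $x(t+1)$ or $\dot x(t)$, and $F$ is $C^2$. In continuous time, solutions are assumed to exist for all $t\ge0$. Let $A$ be a compact invariant set. Throughout, $X$ is a compact subset of the state space such that

> every solution either converges to $A$ or remains in $X$ from some time on.

For example, $X$ may be an absorbing set, from which a known open region of attraction of $A$ may be removed. In discrete time we assume that $F$ is nonsingular (preimages of null sets are null) and that $\det DF\ne0$ on $X$.

Write $\mathbb LV=V\circ F-V$ in discrete time and $\mathbb LV=F\cdot\nabla V$ in continuous time. A *Lyapunov triple* consists of a symmetric matrix function $S$, a function $V$ and a vector field $\psi$. The matrix $S$ solves a linear matrix inequality and thereby selects a family of *admissible* subspaces. When $X\cap A=\emptyset$, the remaining condition is
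$$\mathbb LV+\operatorname{div}_E\psi+\kappa|\psi|<0\quad\text{on $X$, for all admissible }E.$$
Here $\operatorname{div}_E$ is the divergence along $E$, and $\kappa$ is an explicit constant. If $X$ meets $A$, a rate term is added.

**Main result:** $A$ is almost globally stable if it has a Lyapunov triple on $X$. Conversely, suppose that $X\cap A=\emptyset$ and that the system is invertible near $X$ and satisfies the hyperbolicity hypothesis (H) of Section II. Then almost global stability of $A$ implies that it has a polynomial Lyapunov triple on $X$.

Section II collects definitions and tools. Sections III and IV prove the main result in discrete and continuous time, and Section IV ends with its semidefinite form. Section V contains examples.

## II. Preliminary Definitions and Tools

Lebesgue measure is denoted by $m$, and $x_t=\phi_t(x)$ is the solution of (1). Along a solution, vectors evolve by $v_t=D\phi_t(x)v_0$. Covectors $\xi_t$ evolve so that $\xi_t\cdot v_t$ is constant. In discrete time this means $\xi_j=DF(x_j)^T\xi_{j+1}$. The functions $S,V,\psi$ of a triple are $C^1$ on $\mathbb R^n$.

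### A. Admissible subspaces and rates

Put $S_x(\xi)=\xi^TS(x)\xi$. The *index* of $x$ is the number of positive eigenvalues of $S(x)$. A subspace $E\subset\mathbb R^n$, of any dimension, is *admissible at $x$* if $S_x\le0$ on $E^\perp$. With $P_E$ the orthogonal projector onto $E$, define
$$\operatorname{div}_E\psi=\operatorname{tr}(P_E\,D\psi),\qquad 
\mathbb D\psi(x)=\max_{E\text{ admissible at }x}\operatorname{div}_E\psi(x)+\kappa|\psi(x)|.$$
The space $\mathbb R^n$ is always admissible, and admissibility is a closed condition. Hence $\mathbb D\psi$ is upper semicontinuous. In particular, if a continuous $h$ satisfies $h>\mathbb D\psi$ on $X$, then $h\ge\mathbb D\psi+\delta$ near $X$ for some $\delta>0$.

We also use the compact set
$$\mathcal G=\{(x,P,e):\ x\in X,\ P=P^T=P^2,\ (I-P)S(x)(I-P)\preceq0,\ |e|\le1\}.$$
The inequality $\mathbb LV+\mathbb D\psi<0$ holds on $X$ exactly when
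$$\mathbb LV(x)+\operatorname{tr}(P\,D\psi(x))+\kappa\, e\cdot\psi(x)\tag{2}$$
is negative on $\mathcal G$. Expression (2) is linear in $(V,\psi)$.

A continuous function $g$ is a *rate for $A$ on $X$* if some $C^1$ function $b\ge0$, positive on $X\setminus A$, satisfies $\mathbb Lb\le gb$ on $X$. A solution in $X$ along which $g$ has negative upper time average satisfies $b(x_t)\to0$, so it converges to $A$. If $X\cap A=\emptyset$, then $g=0$ is a rate, with $b=1$.

### B. Hyperbolicity

Suppose that the system is invertible near $X$. In discrete time this means that $F$ is a diffeomorphism of a neighborhood of $X$ onto its image.

A compact invariant set is *hyperbolic with rate* $\lambda_0>1$ if it has a continuous invariant splitting $E^s\oplus E^0\oplus E^u$ with
$$\|D\phi_t|_{E^s}\|+\|D\phi_{-t}|_{E^u}\|\le C\lambda_0^{-t},\qquad t\ge0.$$
Here $E^0=\{0\}$ in discrete time and $E^0=\mathbb RF$ in continuous time. We use the stable manifold theorem for such sets [23]. For flows, local stable and unstable manifolds are the strong ones.

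Let $\Lambda_X$ be the set of points whose complete orbits lie in $X$. **Hypothesis (H)** asks that, for some $\lambda_0>1$:

- **H1:** The closure of the set of recurrent points of $\Lambda_X$ is hyperbolic with rate $\lambda_0$.
- **H2:** At each point of $\Lambda_X$, the space $\mathbb R^n$ is spanned by the vectors with $|v_t|=O(1)$ together with those with $|v_{-t}|=O(\lambda_0^{-t})$, as $t\to+\infty$.

Condition H2 is the linear form of strong transversality. Hypothesis (H) holds in two standard situations.

1. The system satisfies Axiom A and strong transversality on a compact absorbing set containing $X$. This includes Morse–Smale systems. The recurrent solutions need not be known in order to choose $X$.
2. $X$ is a sufficiently small neighborhood of a hyperbolic set. Then $\Lambda_X$ is itself hyperbolic. Thus Axiom A suffices without transversality, if $X$ is taken close to the part of the nonwandering set outside $A$.

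In either situation, $X$ can be chosen disjoint from $A$ when $A$ is asymptotically stable.

### C. Separation and normals

The Hahn–Banach and Riesz theorems give the following *separation principle*. If a linear space of continuous functions on a compact metric space contains no strictly positive function, then some probability measure annihilates it.

A covector $\xi$ is a (proximal) *normal* to a compact set $\Lambda$ at $z\in\Lambda$ if, for some $C$,
$$\xi\cdot(x-z)\le C|x-z|^2\quad\text{for all }x\in\Lambda.\tag{3}$$
We use the weak invariance theorem [24, Ch. 4]. Let $Y$ be a bounded continuous vector field with $Y(z)\cdot\xi\le0$ for every $z\in\Lambda$ and every normal $\xi$ at $z$. Then from each point of $\Lambda$ some solution of $\dot x=Y(x)$ remains in $\Lambda$ for $t\ge0$.

**Lemma II.1.** *Let $\Lambda\neq\emptyset$ be a compact hyperbolic set whose normals are all orthogonal to $E^u$. Then the set of points converging to $\Lambda$ has nonempty interior.*

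*Proof.* Let $W$ be the open local unstable disc of a point $z\in\Lambda$. Suppose that $W\not\subset\Lambda$. Then some open coordinate ball in $W\setminus\Lambda$ has a boundary point $z'\in W\cap\Lambda$. Choose $e\in T_{z'}W=E^u_{z'}$ pointing into this ball.

For $x\in\Lambda$, let $Y(x)$ be the orthogonal projection of $e$ onto $E^u_x$. Extend $Y$ to a bounded continuous field. Weak invariance gives a $C^1$ curve in $\Lambda$, tangent to $E^u$, which leaves $z'$ with velocity $e$. The lengths of its backward images decay exponentially. A short initial arc therefore lies in the local unstable manifold of $z'$, and hence in $W$. This arc enters the ball, a contradiction.

Thus $W\subset\Lambda$. Let $\Delta$ be a small disc around $z$ in $W$, thickened along the flow if $E^0_z\ne\{0\}$. Then $\Delta\subset\Lambda$, and $T_z\Delta$ is complementary to $E^s_z$. Small local stable discs through the points of $\Delta$ vary continuously. They are pairwise disjoint, by transversality to $\Delta$. By invariance of domain, their union has nonempty interior. ∎

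## III. Discrete-Time Case

**Definition III.1 (Discrete-time Lyapunov triple).** Let $g$ be a rate for $A$ on $X$. We call $(S,V,\psi)$ a *Lyapunov triple with rate $g$* if the following hold on $X$, for some $1<\lambda\le2$ and $L,M\ge1$.

- **DLT1:** $\ \|DF\|,\|D^2F\|<L$, $\ \|S\|,\|S\circ F\|<M$, and
$$DF\,S\,DF^T-\lambda^2\,S\circ F\succ I.$$
- **DLT2:** $\ g+\mathbb LV+\mathbb D\psi<0$, where $\kappa=10^4nL^2M^5(\lambda-1)^{-2}$.

No sign is imposed on $S$ or $V$.

**Theorem III.2 (Almost global stability in discrete time).** *If $A$ has a Lyapunov triple on $X$, then $A$ is almost globally stable. If the rate is $g=0$, there are also $C,\gamma>0$ such that*
$$m\{x:\ x_0,\dots,x_N\in X\}\le Ce^{-\gamma N}.\tag{4}$$
*Estimate (4) persists when $F$ is replaced, at each step, by an arbitrary map sufficiently $C^2$-close to $F$ near $X$.*

**Theorem III.3 (Converse in discrete time).** *Let $X\cap A=\emptyset$, let the system be invertible near $X$, and assume (H). Fix $1<\lambda<\min(2,\lambda_0)$. Then DLT1 has a polynomial solution $S$, for suitable $L,M$. If $A$ is almost globally stable, then for every solution $S$ of DLT1 there are polynomials $V,\psi$ satisfying DLT2 with $g=0$.*

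*Remark 1.* The index of $S$ may vary over $X$, so one triple handles saddles with different numbers of unstable directions. Since every solution of DLT1 can be completed, the two inequalities can be solved one after the other.

We first prove Theorem III.2. Fix a bounded open neighborhood $O$ of $X$ on which DLT1 holds and $DF$ is invertible, for $F$ and for all sufficiently $C^2$-close maps. The next three lemmas use only these properties and uniform bounds. They therefore hold, with uniform constants, for sequences of such maps.

Covering $X$ by finitely many balls on which $F$ is injective gives $B>0$ with
$$m(X\cap F^{-1}Z)\le e^Bm(Z)\quad\text{for all measurable }Z.\tag{5}$$
Along a solution in $O$, put $p_j=\lambda^{2j}S_{x_j}(\xi_j)$. Condition DLT1 gives
$$p_j-p_{j+1}\ge\lambda^{2j}|\xi_{j+1}|^2.\tag{6}$$
Summing (6), we obtain
$$S_{x_0}(\xi_0)\le0\ \Longrightarrow\ |\xi_{j+1}|\le\sqrt M\,\lambda^{N-j}|\xi_N|,\qquad 0\le j<N.\tag{7}$$

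Let $Y_k$ be the compact set of $x\in X$ at which $S(x)$ has $k$ eigenvalues $\ge L^{-2}$ and $n-k$ eigenvalues $\le-1/4$. Let $O_k\supset Y_k$ be the open set of $x\in O$ at which $S(x)$ is invertible and has index $k$.

**Lemma III.4.** *The index is nonincreasing along solutions in $X$. If three consecutive points have index $k$, then the middle one lies in $Y_k$.*

*Proof.* Let $x_0,x_1$ have indices $k_0,k_1$. If $\xi_1$ lies in the positive eigenspace of $S(x_1)$, then (6) gives
$$S_{x_0}(\xi_0)\ge|\xi_1|^2\ge L^{-2}|\xi_0|^2.$$
So $S(x_0)$ has at least $k_1$ eigenvalues $\ge L^{-2}$. If $\xi_0$ lies in the nonpositive eigenspace of $S(x_0)$, then (6) gives $S_{x_1}(\xi_1)\le-|\xi_1|^2/4$. So $S(x_1)$ has at least $n-k_0$ eigenvalues $\le-1/4$. Both claims follow. ∎

The next lemma is an integration by parts on the images of a flat disc. Let $E_0$ be a subspace of dimension $k\ge1$. Let $\Delta$ be an open subset of a translate of $E_0$ such that
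$$S_x(\xi)\le-|\xi|^2/5\qquad(x\in\Delta,\ \xi\perp E_0).\tag{8}$$
Put
$$\Delta_N=\{x\in\Delta:x_0,\dots,x_N\in O_k\},\qquad E_j=D\phi_j(x)E_0,\qquad c=5M.$$
For a function $w$ on $\Delta_N$, let
$$|\nabla_Nw|=\max\{|Dw\,v_0|:\ v_0\in E_0,\ |v_N|=1\}.$$
Below, $\|\cdot\|_\infty$ is the supremum over $O$.

**Lemma III.5.** *For $x\in\Delta_N$ and $v_0\in E_0$,*
$$|v_j|\le c\lambda^{j-N}|v_N|,\qquad0\le j\le N.\tag{9}$$
*For every nonnegative $w\in C^1_c(\Delta_N)$,*
$$\int_\Delta w(x)\,\mathbb D\psi(x_N)\,dx\ \ge\ -\|\psi\|_\infty\int_\Delta|\nabla_Nw|\,dx.\tag{10}$$

*Proof. Expansion.* By (6) and (8), $S_{x_j}(\xi)\le-|\xi|^2/5$ on $E_j^\perp$ for all $j\le N$. In particular, $E_N$ is admissible at $x_N$.

Let $G_j$ be the pullback to time $j$ of the positive eigenspace of $S(x_N)$. It has dimension $k$, and $S_{x_j}\ge0$ on it by (6). Hence $\mathbb R^n=G_j\oplus E_j^\perp$. Split a unit covector at time $j<N$ accordingly, as $\zeta=\zeta^++\zeta^-$. Then
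$$S_{x_j}(\zeta^+)\le M+2M|\zeta^-|-|\zeta^-|^2/5\le M+5M^2\le6M^2.$$
By (6), the transport $\zeta_N^+$ of $\zeta^+$ to time $N$ satisfies $\lambda^{2(N-1)}|\zeta_N^+|^2\le6M^2\lambda^{2j}$. Thus $|\zeta_N^+|\le c\lambda^{j-N}$. Since $\zeta\cdot v_j=\zeta_N^+\cdot v_N$, we obtain (9).

*Curvature.* Let $\mathrm{II}_j$ be the second fundamental form of the immersed disc $\phi_j(\Delta)$ at $x_j$. Take a straight line through $x$ with velocity $v_0$, and let $a_j$ be the acceleration of its $j$th image. Then $a_0=0$ and
$$a_{j+1}=DF\,a_j+D^2F(v_j,v_j).$$
For a unit covector $\xi_N\perp E_N$, estimates (7) and (9) give
$$|\xi_N\cdot a_N|=\Big|\sum_{j<N}\xi_{j+1}\cdot D^2F(v_j,v_j)\Big|\le K|v_N|^2,\qquad K=\frac{Lc^3}{\lambda-1}.$$
The same argument applies at earlier times, so $\|\mathrm{II}_j\|\le K$ for all $j\le N$. The mean curvature vector $H=\operatorname{tr}\mathrm{II}_N$ satisfies $|H|\le nK$.

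*Distortion.* The image of $dx$ has density $\vartheta=\prod_{j<N}J_j^{-1}$ with respect to volume on the immersed disc, where $J_j$ is the Jacobian of $DF(x_j)|_{E_j}$. Take an orthonormal tangent frame $(e_i)$ that is parallel along the $j$th image of the line. The derivative of $DF\,e_i$ is
$$D^2F(v_j,e_i)+DF\,\mathrm{II}_j(v_j,e_i),$$
which has norm at most $L(1+K)|v_j|$. Estimate (9), with final time $j+1$, bounds the inverse of $DF|_{E_j}$ by $c$. Hence the derivative of $\log J_j$ is at most $ncL(1+K)|v_j|$ in absolute value. Summing over $j$ and using (9),
$$|H|+|\nabla_N\log\vartheta|\le nK+\frac{nc^2L(1+K)}{\lambda-1}\le\frac{3nL^2c^5}{(\lambda-1)^2}\le\kappa.$$

Finally, apply the tangential divergence theorem to $w\vartheta\psi$ on the immersed disc. With gradients taken on that disc, it reads
$$\int_\Delta w\operatorname{div}_{E_N}\psi(x_N)\,dx=-\int_\Delta\big(\nabla_Nw+w\nabla_N\log\vartheta+wH\big)\cdot\psi(x_N)\,dx.$$
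Since $E_N$ is admissible, this proves (10). ∎

Part of a disc may leave $X$ or pass to a lower index, where these estimates fail. The next proof removes that part with a cutoff. The mass removed pays for the derivative of the cutoff.

**Lemma III.6.** *Assume DLT1, and let $h$ be continuous with $h>\mathbb D\psi$ on $X$. There are $C,\gamma>0$ such that*
$$m\Big\{x:\ x_0,\dots,x_{N+1}\in X\text{ have equal index},\ \sum_{j=1}^Nh(x_j)\le0\Big\}\le Ce^{-\gamma N}.\tag{11}$$
*Consequently, $\liminf_N N^{-1}\sum_{j<N}h(x_j)\ge0$ for almost every $x$ whose solution remains in $X$.*

*Proof.* Lowering $h$ slightly and shrinking $O$, we may assume that $h$ is $C^1$ and $h\ge\mathbb D\psi+\delta$ on $O$. By Lemma III.4 and (5), it suffices to bound the measure of
$$\Big\{x:\ x_0,\dots,x_{N-1}\in Y_k,\ \sum_{j<N}h(x_j)\le0\Big\}.\tag{12}$$
For $k=0$ the zero subspace is admissible, so $h>0$ on $Y_0$ and this set is empty. Let $k\ge1$.

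Near each point of $Y_k$, condition (8) holds with $E_0$ equal to the positive eigenspace of $S$ at that point. Choose finitely many $C^1$ functions $u_0$ with values in $[0,1]$, each compactly supported in such a neighborhood, so that the sets $\{u_0=1\}$ cover $Y_k$. Fix one of them, and fix a slice $\Delta$ of its neighborhood parallel to $E_0$. All constants below are uniform in the slice.

Choose $\chi\in C_c^1(O_k)$ with $0\le\chi\le1$ and $\chi=1$ on $Y_k$. Since $\nabla\chi=0$ wherever $\chi=1$, for every $\varepsilon>0$ there is $C_\varepsilon$ such that
$$|\nabla\chi|\le\varepsilon+C_\varepsilon(1-\chi).\tag{13}$$
For small $\eta>0$, define on $\Delta$
$$w_N=u_N\,\chi(x_N),\qquad u_{N+1}=w_N\,e^{-\eta h(x_N)},$$
and put
$$Z_N=\int_\Delta u_N,\qquad Q_N=\int_\Delta u_N\,(1-\chi(x_N)).$$
Then $w_N\in C^1_c(\Delta_N)$ and $\int w_N=Z_N-Q_N$. The constants $C_i$ below do not depend on $\varepsilon$, $\eta$ or $N$. Expanding the exponential and using (10) gives
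$$Z_{N+1}\le(1-\eta\delta+C_1\eta^2)(Z_N-Q_N)+\eta\|\psi\|_\infty\int_\Delta|\nabla_Nw_N|.\tag{14}$$

Let $q=\lambda^{-1/2}$, and take $\eta$ so small that $e^{\eta\|h\|_\infty}\le\lambda^{1/2}$. Differentiate the product defining $w_N$ and apply (9).

- The factor $u_0$ contributes at most $cq^N|\nabla u_0|$.
- The factor $\chi(x_j)$ contributes at most $cq^{N-j}u_j|\nabla\chi(x_j)|$.
- The factor $e^{-\eta h(x_j)}$ contributes at most $c\lambda^{j-N}\eta\|\nabla h\|_\infty w_N$.

With (13), this yields
$$\int_\Delta|\nabla_Nw_N|\le C_2\Big(q^N+\eta Z_N+\sum_{j\le N}q^{N-j}(\varepsilon Z_j+C_\varepsilon Q_j)\Big).$$
For small $\eta$, inequality (14) therefore becomes
$$Z_{N+1}\le\Big(1-\frac{\eta\delta}2\Big)Z_N-\frac{Q_N}2+C_3\eta\Big(q^N+\sum_{j\le N}q^{N-j}(\varepsilon Z_j+C_\varepsilon Q_j)\Big).$$

Put $r=1+\eta\delta/8$, and take $\eta$ so small that $rq\le q^{1/2}$. Multiply by $r^N$ and sum over $0\le N\le N_1$. The finite sums $\mathcal Z=\sum r^NZ_N$ and $\mathcal Q=\sum r^NQ_N$ satisfy
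$$r^{-1}(\mathcal Z-Z_0)\le\Big(1-\frac{\eta\delta}2\Big)\mathcal Z-\frac{\mathcal Q}2+C_4\eta\,(1+\varepsilon\mathcal Z+C_\varepsilon\mathcal Q).$$
Choose first $\varepsilon$ with $C_4\varepsilon\le\delta/8$, and then $\eta$ with $C_4\eta C_\varepsilon\le1/2$. Since $r^{-1}\ge1-\eta\delta/8$, we get
$$\tfrac14\eta\delta\,\mathcal Z\le Z_0+C_4\eta$$
for every $N_1$. Hence $Z_N\le Cr^{-N}$.

At points of (12) with $u_0=1$ we have $u_N\ge1$. Integrating over the slices and summing over the finitely many $u_0$ proves (11).

The index is eventually constant along any solution in $X$. The last assertion therefore follows from (11), the Borel–Cantelli lemma and (5). ∎

*Proof of Theorem III.2.* For small $\delta>0$, the function $h=-g-\mathbb LV-2\delta$ exceeds $\mathbb D\psi$ on $X$. Sums of $\mathbb LV$ along solutions in $X$ are bounded. By Lemma III.6, the upper time average of $g$ is therefore at most $-2\delta$ along almost every solution that remains in $X$. These solutions converge to $A$. By nonsingularity, the same holds for almost every solution that remains in $X$ from some time on. All other solutions converge to $A$ by the choice of $X$.

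Now let $g=0$. For the given system and its small perturbations,
$$h(x_j)\le V(x_j)-V(x_{j+1})-\delta\qquad(x_j\in X).$$
So the condition on the sum in (11) is automatic for large $N$. Thus the states that remain in $X$ with constant index for $\ell$ steps have measure at most $Ce^{-\gamma\ell}$.

Choose an integer $R\ge2+B/\gamma$ and put $t_i=R^i\lfloor N/R^{n+1}\rfloor$. The index drops at most $n$ times. It is therefore constant on one of the intervals $[t_i,t_{i+1}]$, $0\le i\le n$. By (5), the measure in (4) is at most
$$\sum_{i=0}^nCe^{Bt_i-\gamma(R-1)t_i}\le(n+1)Ce^{-\gamma t_0}.$$
This is (4), with new constants. ∎

The converse needs two more lemmas.

**Lemma III.7.** *Assume H2 and let $1<\lambda<\lambda_0$. There is an integer $N\ge1$ such that every nonzero covector over $\Lambda_X$ satisfies*
$$\lambda^{2N}|\xi_N|^2+\lambda^{-2N}|\xi_{-N}|^2>2|\xi_0|^2.$$

*Proof.* Put $\hat\xi_j=\lambda^j\xi_j$, and suppose that this sequence is bounded on $\mathbb Z$. The pairing $\xi_j\cdot v_j$ is constant. It tends to zero as $j\to+\infty$ for the first kind of vector in H2, and as $j\to-\infty$ for the second kind. Hence $\xi_0=0$.

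If the lemma fails, then for every $N$ there is a covector with $|\hat\xi_0|=1$ and $|\hat\xi_{\pm N}|\le\sqrt2$. Let $R_N$ be the maximum of $|\hat\xi_j|$ over $|j|\le N$. If $R_N$ has a bounded subsequence, compactness gives a nonzero covector with $\hat\xi$ bounded on $\mathbb Z$.

Otherwise $R_N\to\infty$. One-step growth is bounded in both time directions, so the distance from the maximizing time to $\pm N$ tends to infinity. Recentering at that time and dividing by $R_N$ again gives such a covector in the limit. Both cases contradict the first paragraph. ∎

**Lemma III.8.** *Let $\nu$ be a probability measure on $\mathcal G$ such that*
$$\int\big[\operatorname{tr}(P\,D\psi(x))+\kappa\,e\cdot\psi(x)\big]\,d\nu=0\tag{15}$$
*for all polynomial $\psi$. Let $\Lambda$ be the support of its $x$-marginal. Then $S_z(\xi)\le0$ for every normal $\xi$ to $\Lambda$ at $z$.*

*Proof.* By approximation, (15) holds for all $C^1$ fields. Suppose that $S_z(\xi)>0$. With $C$ as in (3), put
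$$w(x)=\xi\cdot(x-z)-(C+1)|x-z|^2.$$
Then $w\le-|x-z|^2$ on $\Lambda$, and $\nabla w(z)=\xi$. No admissible projector at $z$ annihilates $\xi$. By compactness, there is $\alpha>0$ with $|P\nabla w(x)|^2\ge\alpha$ whenever $(x,P,e)\in\mathcal G$ and $x$ is near $z$.

Take $\psi=u^2\nabla w$, where $u=\max(w+\varepsilon,0)$. This field is $C^1$. On $\Lambda$ we have $u\le\varepsilon$, and $u=0$ unless $|x-z|^2<\varepsilon$. For small $\varepsilon$ and $x\in\Lambda$, the integrand in (15) is therefore
$$2u|P\nabla w|^2+u^2\big[\operatorname{tr}(P\,D^2w)+\kappa\,e\cdot\nabla w\big]\ \ge\ \alpha u.$$
Since $u>0$ near $z\in\Lambda$, its integral is positive. This contradicts (15). ∎

*Proof of Theorem III.3. The first inequality.* Suppose that no polynomial $S$ makes $DF\,S\,DF^T-\lambda^2S\circ F$ positive definite on $X$. The separation principle gives a probability measure $\sigma$ on $X\times\{|\xi|=1\}$ with
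$$\int S_x(DF(x)^T\xi)\,d\sigma=\lambda^2\int S_{F(x)}(\xi)\,d\sigma\tag{16}$$
for all polynomial $S$, and hence for all continuous $S$.

Let $\Gamma$ be the support of the $x$-marginal. Taking $S=\operatorname{dist}(\cdot,\Gamma)I$ and $S=\operatorname{dist}(\cdot,F(\Gamma))I$ shows that $F(\Gamma)=\Gamma$. Thus $\Gamma\subset\Lambda_X$.

Regard $(x,\xi)$ as the covector solution with $x_0=x$ and $\xi_1=\xi$. For $j\in\mathbb Z$, apply (16) to a continuous extension of the form $\zeta_0\mapsto\lambda^{2j}|\zeta_j|^2$ on $\Gamma$. This shows that $\int\lambda^{2j}|\xi_j|^2d\sigma$ does not depend on $j$, which contradicts Lemma III.7. So a polynomial $S$ exists, and a positive multiple of it satisfies DLT1.

*The second inequality.* Let $S$ be any solution of DLT1, and suppose that no polynomials $V,\psi$ make (2) negative on $\mathcal G$. By separation, a probability measure $\nu$ on $\mathcal G$ annihilates all the functions (2).

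Taking $\psi=0$ shows that the $x$-marginal of $\nu$ is invariant. Its support $\Lambda$ is a compact invariant subset of $X$. By Poincaré recurrence and H1, $\Lambda$ is hyperbolic. Taking $V=0$ gives (15).

Let $\xi_0$ be a normal to $\Lambda$ at $z_0$. Since $F$ is $C^2$ and preserves $\Lambda$, Taylor's formula and (3) show that each $\xi_{-j}$ is a normal at $z_{-j}$. By Lemma III.8, $S_{z_{-j}}(\xi_{-j})\le0$ for all $j\ge0$. Then (7) gives
$$|\xi_{-j}|\le\sqrt M\lambda^{j+1}|\xi_0|.$$
For $v_0\in E^u_{z_0}$, it follows that
$$|\xi_0\cdot v_0|=|\xi_{-j}\cdot v_{-j}|=O\big((\lambda/\lambda_0)^j\big)\to0.$$
Thus every normal to $\Lambda$ is orthogonal to $E^u$. By Lemma II.1, a nonempty open set of states converges to $\Lambda$. Since $\Lambda\cap A=\emptyset$, the set $A$ is not almost globally stable. ∎

## IV. Continuous-Time Case

As in [4], sufficiency in continuous time is obtained by sampling.

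**Definition IV.1 (Continuous-time Lyapunov triple).** Let $g$ be a rate for $A$ on $X$. We call $(S,V,\psi)$ a *Lyapunov triple with rate $g$* if the following hold on $X$, for some $0<a\le1/2$ and $L,M\ge1$.

- **CLT1:** $\ \|DF\|,\|D^2F\|<L$, $\ \|S\|<M$, and
$$DF\,S+S\,DF^T-2aS-(F\cdot\nabla)S\succ I.$$
- **CLT2:** $\ g+\mathbb LV+\mathbb D\psi<0$, where $\kappa=10^4ne^{14L}M^5a^{-2}$.

**Theorem IV.2 (Almost global stability in continuous time).** *If $A$ has a Lyapunov triple on $X$, then $A$ is almost globally stable. If $g=0$, the states whose solutions remain in $X$ during $[0,T]$ have measure at most $Ce^{-\gamma T}$, for some $C,\gamma>0$. This estimate persists for $\dot x=F(x)+d(t,x)$, where $d$ is continuous and $d(t,\cdot)$ is sufficiently $C^2$-small near $X$, uniformly in $t$.*

**Theorem IV.3 (Converse in continuous time).** *Let $X\cap A=\emptyset$, assume (H), and fix $0<a<\min(1/2,\log\lambda_0)$. Then CLT1 has a polynomial solution $S$, for suitable $L,M$. If $A$ is almost globally stable, then for every solution $S$ of CLT1 there are polynomials $V,\psi$ satisfying CLT2 with $g=0$.*

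*Remark 2.* For a positive density $\rho$, Rantzer's inequality reads $\mathbb LV+\operatorname{div}\psi<0$ with $V=-\log\rho$ and $\psi=-F$. At a saddle it counts the contracting directions against the expanding ones. In CLT2 the field $\psi$ is free, at the price of the term $\kappa|\psi|$, so it need not follow the contracting directions.

**Lemma IV.4.** *Assume CLT1. The index is nonincreasing along solutions in $X$. On the compact set $X_1=\{x:x_t\in X\text{ for }0\le t\le1\}$, the map $\phi_1$ satisfies DLT1 with the matrix $e^{2L}S$ and the constants $e^a,e^{2L},e^{2L}M$ in place of $\lambda,L,M$.*

*Proof.* Covectors obey $\dot\xi=-DF^T\xi$. For $\xi_0\ne0$, CLT1 gives
$$\frac d{dt}\big[e^{2at}S_{x_t}(\xi_t)\big]<-e^{2at}|\xi_t|^2.$$
Positive subspaces therefore pull back to positive subspaces, which proves the first claim.

On $X_1$ we have $|\xi_t|\ge e^{-L}|\xi_1|$ for $0\le t\le1$. Integration gives
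$$S_{x_0}(\xi_0)-e^{2a}S_{x_1}(\xi_1)>e^{-2L}|\xi_1|^2.$$
The variational equations give $\|D\phi_1\|<e^L$ and
$$\|D^2\phi_1\|\le\int_0^1e^{L(1-t)}Le^{2Lt}dt<e^{2L}.\qquad∎$$

*Proof of Theorem IV.2.* Scaling $S$ does not change the admissible subspaces. The constant $\kappa$ of CLT2 is at least the constant of DLT2 for the data in Lemma IV.4. Hence Lemma III.6 applies to $\phi_1$ on $X_1$, with $h=-g-\mathbb LV-2\delta$ and small $\delta>0$.

Let $\mathcal N$ be its exceptional null set. By Fubini's theorem, almost every $x$ satisfies $x_s\notin\mathcal N$ for almost every $s\ge0$. If such a solution remains in $X$ after time $t_0$, Fatou's lemma gives
$$\liminf_{N\to\infty}\frac1N\int_{t_0}^{t_0+N}h(x_t)\,dt\ \ge\ \int_{t_0}^{t_0+1}\liminf_{N\to\infty}\frac1N\sum_{j<N}h(x_{s+j})\,ds\ \ge\ 0.$$
So $g$ has negative upper time average, and the solution converges to $A$.

Now let $g=0$, and allow a small $d$. The hypotheses of Lemma III.6 are strict, so they hold on a compact neighborhood $X_2$ of $X_1$. A perturbed solution that stays in $X$ during $[t,t+1]$ lies in $X_2$ at time $t$. The unit-time transition maps are $C^2$-close to $\phi_1$ there. Moreover, CLT1 persists, and $h(x_t)\le-\frac d{dt}V(x_t)-\delta$ in $X$.

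Suppose that a solution stays in $X$ with constant index during $[0,N+3]$. Put $\Sigma(s)=\sum_{j=1}^Nh(x_{s+j})$. For large $N$,
$$\int_0^1\Sigma(s)\,ds\le-\delta N/2,\qquad\Sigma(s)\ge-N\max_X|h|.$$
Hence $\Sigma(s)\le0$ on a set of $s\in[0,1]$ whose measure is bounded below by a positive constant.

For each fixed $s$, estimate (11) and the bounded Jacobian over $[0,s]$ bound the measure of the corresponding initial states by $Ce^{-\gamma N}$. By Fubini's theorem, the states that stay in $X$ with constant index during $[0,N+3]$ have measure at most $C'e^{-\gamma N}$. The final step in the proof of Theorem III.2 removes the restriction on the index. ∎

*Proof of Theorem IV.3.* Cut off $F$ outside a neighborhood of $X$, so that the flow is complete. This affects neither the inequalities nor the local stable manifolds of subsets of $X$.

Suppose that CLT1 has no polynomial solution. Separation gives a probability measure $\sigma$ on $X\times\{|\xi|=1\}$ such that
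$$\int\frac d{dt}\Big|_{t=0}\big[e^{2at}S_{x_t}(\xi_t)\big]\,d\sigma=0$$
for all polynomial $S$, and hence for all $C^1$ functions $S$. Apply this to the forms $\xi_0\mapsto e^{2at}u(x_t)|\xi_t|^2$, where $u$ is $C^1$. They are $C^1$ in $x_0$ because $F$ is $C^2$. It follows that $\int e^{2at}u(x_t)|\xi_t|^2d\sigma$ is constant in $t\in\mathbb R$.

Taking $u\ge0$ to vanish exactly on the support of the $x$-marginal shows that this support is invariant. It therefore lies in $\Lambda_X$. Taking $u=1$ then contradicts Lemma III.7 for $\phi_1$ and $\lambda=e^a$.

Next let $S$ solve CLT1, and suppose that CLT2 has no polynomial solution with $g=0$. Some probability measure $\nu$ on $\mathcal G$ annihilates (2). Its marginal $\mu$ satisfies $\int F\cdot\nabla V\,d\mu=0$ for all $C^1$ functions $V$. Applying this to $V\circ\phi_t$ shows that $\mu$ is invariant.

The support $\Lambda$ of $\mu$ thus lies in $X_1$, and it is hyperbolic by H1. By Lemma IV.4, estimate (7) holds for $\phi_1$ on $\Lambda$. As in the proof of Theorem III.3, Lemma III.8 and (7) show that all normals to $\Lambda$ are orthogonal to $E^u$. By Lemma II.1, $A$ is not almost globally stable. ∎

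**Corollary IV.5 (Semidefinite form).** *Assume the hypotheses on $X$ and on the system in Theorem III.3 or IV.3. Let $F$ be polynomial, and let $X$ be defined by finitely many non-strict polynomial inequalities. Then $A$ is almost globally stable if and only if, for some $\lambda$ or $a$ and some finite degree, two successive semidefinite programs are feasible. The first produces $S$, and the second produces $V$ and $\psi$.*

*Proof.* Putinar's theorem [25] concerns a set $\{q_1\ge0,\dots,q_l\ge0\}$ whose constraints include a ball constraint. It states that every polynomial that is positive on this set equals $s_0+\sum s_iq_i$, where the $s_i$ are sums of squares. For bounded degrees, finding such a representation is a semidefinite program. This remains true when the polynomial depends affinely on unknown coefficients.

The matrix inequality in DLT1 or CLT1 is such a positivity condition on $X\times\{|\xi|=1\}$. Once $S$ is found, bounds $L,M$ can be read off from the coefficients, and $\kappa$ is fixed. The second condition is the negativity of (2) on $\mathcal G$. This set has the required form, since semidefiniteness can be expressed through principal minors. Redundant ball constraints may be added to both sets, and scaling allows a fixed positive margin in both inequalities. The four theorems now give the equivalence. ∎

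*Remark 3.* The rate $\lambda_0$ need not be known, since one can run through $\lambda=1+1/i$, or $a=1/i$, together with the degree. Hypothesis (H) need not be verified either. A solution of the programs is a proof of almost global stability in any case, and (H) only guarantees that the search ends.

## V. Examples

A continuous Lyapunov density $\rho$ on the complement of $A$, in the sense of [4], satisfies
$$0\le\rho(x)\le\rho(x_t)\,|\det D\phi_t(x)|\tag{17}$$
for the invertible systems below. It therefore vanishes at every $x$ whose solution stays in a compact set disjoint from $A$ while the determinant tends to zero. This is the obstruction of [12].

**Example V.1 (No rational density).** Consider the Duffing oscillator
$$\dot x=y,\qquad\dot y=x-x^3-y,\qquad A=\{(\pm1,0)\}.$$
The energy $\mathcal E=y^2/2-x^2/2+x^4/4$ satisfies $\dot{\mathcal E}=-y^2$. Every solution outside the stable manifold of the saddle at the origin converges to $A$.

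The divergence is $-1$, so any Lyapunov density vanishes on that stable manifold. In backward time its branches spiral outward and meet the line $y=0$ in infinitely many points. Write the numerator of a rational density as $y^kp(x,y)$ with $p(x,0)\not\equiv0$. Then $p$ vanishes on the branches, so $p(x,0)$ has infinitely many zeros. Hence no rational density exists, of any degree.

On the other hand, take $X=\{-1/8\le\mathcal E\le1\}$. Then $\Lambda_X$ is the origin and (H) holds. By Theorem IV.3, there is a polynomial Lyapunov triple.

**Example V.2 (No analytic density).** Take Smale's horseshoe map of a disc into its interior, with one sink $A$, chosen to contract area on the horseshoe. It is structurally stable, so a $C^1$-close polynomial map has the same properties. The sink is almost globally stable in the disc [14].

By (17), a continuous density vanishes on the stable set of the horseshoe. This set meets an open family of transverse segments in Cantor sets. An analytic density would therefore vanish on an open set, which is impossible. Theorem III.3 nevertheless gives a polynomial triple.

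**Example V.3 (No continuous density).** The proof of Theorem III.2 is unchanged when some coordinates are angles. On $(\mathbb R/2\pi\mathbb Z)^2\times(-2,2)$, with $\delta>0$ small, consider
$$\theta^+=T\theta,\qquad y^+=y\big(1+\delta(\cos\theta_1-\tfrac12-y^2)\big),\qquad T=\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$
Let $A=\{y=0\}$, and let $X$ be the absorbing set $\{|y|\le1\}$. This is a system of the bubbling type studied in [26].

If $y\ne0$ and $\theta$ lies on the stable line of $0$ under $T$, then the solution converges to one of the fixed points $(0,\pm1/\sqrt2)$. The determinant there is $1-\delta$. Such initial states are dense. Hence $A$ is not Lyapunov stable, and by (17) it has no continuous Lyapunov density.

We now give a triple explicitly. For small $\delta$, the function $g=2\delta(\cos\theta_1-\frac25)$ is a rate, with $b=y^2$. Let $e_u,e_s$ be orthonormal eigenvectors of $T$, with eigenvalues $\tau=(3+\sqrt5)/2$ and $\tau^{-1}$. Take $\lambda=2$ and the constant form
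$$S(\xi)=100\,\xi_u^2-\xi_s^2-\xi_y^2.$$
At $\delta=0$, the matrix in DLT1 is $\operatorname{diag}(100(\tau^2-4),\,4-\tau^{-2},\,3)$. So DLT1 holds for small $\delta$.

If $P$ is an admissible projector and $\xi=(I-P)e_u$, then $\xi_u=|\xi|^2$ and $100\xi_u^2\le|\xi|^2$. Hence $0.99\le e_u^TPe_u\le1$.

Let $\ell_j=T^j(1,0)^T$, and put
$$V=2\delta\sum_{j<N}\cos(\ell_j\cdot\theta),\qquad\psi=-2\delta\,\frac{\sin(\ell_N\cdot\theta)}{\ell_N\cdot e_u}\,e_u.$$
Then $g+\mathbb LV=2\delta(\cos(\ell_N\cdot\theta)-\frac25)$. As $N\to\infty$, we have $\psi\to0$ uniformly and $\ell_N/(\ell_N\cdot e_u)\to e_u$. Therefore
$$g+\mathbb LV+\mathbb D\psi\le2\delta\,(0.01-0.4)+o(1),$$
which is negative for large $N$. Thus $A$ is almost globally stable. The same triple works for all sufficiently $C^2$-small perturbations that keep $A$ invariant, including those in which $y$ feeds back into $\theta$.

## VI. Conclusion

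Lyapunov triples prove almost global stability in discrete and continuous time without assuming local attraction, including in cases where no rational, analytic or continuous density exists. When $X$ is disjoint from $A$ and the system is invertible and satisfies (H), polynomial triples are also necessary. This gives a complete semidefinite test for polynomial systems in that class. The converse is not proved for nonhyperbolic systems, or when $X$ meets $A$. The constant $\kappa$ is crude, and we make no claim about the degrees needed in practice.
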